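# Douglas–Rachford Splitting for "Strongly + Weakly" Convex Programming: Critical Step Size, Finite Length, and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Douglas–Rachford splitting method, with step size $\lambda$ and relaxation $\alpha\in(0,1)$, for minimizing $f+g$ on $\mathbb R^n$. Here $f$ is $\beta$-strongly convex, $g$ is $\omega$-weakly convex, $\beta>\omega$, and both may be nonsmooth. Guo, Han, and Yuan proved convergence for $\lambda<(1-\alpha)(\beta-\omega)/(\beta\omega)$. Recent results on unequal step sizes extend this to $\alpha+\lambda\omega<1$, with residual $o(1/\sqrt k)$. We analyze the closed region $\alpha+\lambda\omega\le1$, outside which the method can diverge. Suppose that the iteration has a fixed point. If $\alpha+\lambda\omega<1$, the iterates have finite length and the residual is $o(1/k)$. Its worst case, relative to the initial distance, has order $1/k+e^{-\Theta(\mu k)}/\sqrt k$, where $\mu=\min\{\lambda(\beta-\omega),1\}$ and the constants depend only on $\alpha$ and $\lambda\omega$. If $\alpha+\lambda\omega=1$, the proximal points of $f$ still converge to the minimizer, and the iterates approach a cycle of period at most two. For $\alpha+\lambda\omega<1$, the proximal points converge to the minimizer even without a fixed point, provided that the two domains meet.

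**Key words.** Douglas–Rachford splitting method, weakly convex function, critical step size, rate of asymptotic regularity, finite length

**AMS subject classifications.** 47H05, 65K10, 90C25

## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x)+g(x), \tag{1.1}$$
where $f,g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper and lower semicontinuous, $f-\frac\beta2\|\cdot\|^2$ and $g+\frac\omega2\|\cdot\|^2$ are convex, and $\beta>\omega>0$. We assume that $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$, so (1.1) has a unique solution $x^*$. In sparse estimation, $f$ is a data term and $g$ is a nonconvex penalty. A more concave penalty causes less bias, so it is natural to take $\omega$ close to $\beta$.

For $0<\lambda<1/\omega$ and $h\in\{f,g\}$, let
$$\operatorname{prox}_{\lambda h}(z):=\arg\min_x\Big\{h(x)+\frac1{2\lambda}\|x-z\|^2\Big\},\qquad R_{\lambda h}:=2\operatorname{prox}_{\lambda h}-I.$$
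Given $\alpha\in(0,1)$, the Douglas–Rachford splitting method (DRSM) [10] is either of the schemes
$$z_{k+1}=\big((1-\alpha)I+\alpha R_{\lambda f}R_{\lambda g}\big)(z_k), \tag{1.2}$$
$$z_{k+1}=\big((1-\alpha)I+\alpha R_{\lambda g}R_{\lambda f}\big)(z_k). \tag{1.3}$$
We write both as $z_{k+1}=T(z_k)$, and all our results cover both. Iteration $k$ evaluates each proximal operator once. We denote the output of $\operatorname{prox}_{\lambda f}$ by $p_k$ and that of $\operatorname{prox}_{\lambda g}$ by $s_k$.

Bayram and Selesnick [3] studied these schemes for smooth $f$. Guo, Han, and Yuan [9] removed smoothness. Their main result [9, Theorem 4.4] assumes that $\operatorname{ri}\operatorname{dom}f\cap\operatorname{ri}\operatorname{dom}g\neq\emptyset$ and
$$0<\lambda<\frac{(1-\alpha)(\beta-\omega)}{\beta\omega}. \tag{1.4}$$
It states that $z_k$ converges to a fixed point and $s_k\to x^*$. They also proved that $\|z_{k+1}-z_k\|=o(1/\sqrt k)$. Extensions to monotone operators, and the averagedness of $T$ under (1.4), can be found in [1, 6, 8]. The interval (1.4) shrinks to nothing as $\omega\uparrow\beta$.

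The strongest results we know for (1.2) and (1.3) come from work on convex splitting with unequal step sizes. After a change of variables (Remark 3.1), a theorem of Nilsson, Åkerman, and Giselsson [13] gives convergence whenever $\alpha+\lambda\omega<1$ and a fixed point exists. Santamaria [16] supplies the rate $o(1/\sqrt k)$ on the same range. We do not claim these two facts as new. They leave open what happens at the critical value $\alpha+\lambda\omega=1$, and whether the excess curvature $\beta-\omega$ improves the mode or the rate of convergence.

We answer both questions. Set
$$\tau:=1-\alpha-\lambda\omega,\qquad \delta:=\lambda(\beta-\omega),\qquad \mu:=\min\{\delta,1\},\qquad d:=\operatorname{dist}(z_0,\operatorname{Fix}T).$$

1. If $\tau>0$, then $p_k,s_k\to x^*$ without any constraint qualification. If also $\operatorname{Fix}T\ne\emptyset$, then $\sum_k\|z_{k+1}-z_k\|<\infty$ (Theorem 4.2). No Kurdyka–Łojasiewicz or error bound assumption is made on the iteration or on the dual problem.

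2. If $\tau=0$ and $\operatorname{Fix}T\neq\emptyset$, then still $p_k\to x^*$, and $z_k$ approaches a cycle of period at most two centered at a fixed point. The cycle is a single point if, for example, $f$ is differentiable at $x^*$ (Theorem 4.3). For $\tau<0$, both $p_k$ and $s_k$ can diverge.

3. If $\tau>0$ and $\operatorname{Fix}T\ne\emptyset$, then $\|z_{k+1}-z_k\|=o(1/k)$, $\|p_k-x^*\|+\|s_k-x^*\|=o(1/\sqrt k)$, and
$$\|z_{k+1}-z_k\|\le Cd\left(\frac1{k+1}+\frac{e^{-\mu k/C}}{\sqrt{k+1}}\right),$$
where $C$ depends only on $\alpha$ and $\tau$ (Theorem 5.1). Both terms are necessary (Theorem 5.2).

For $\lambda$ above the bound in (1.4), the Euclidean Fejér monotonicity used in [9] can fail (Remark 5.1). Our main estimate, Theorem 4.1, therefore compares each iterate with all the others, using geometrically decaying weights. This is in the spirit of the multipliers of Zames and Falb [18]. The estimate shows that the method decreases a dual objective up to controlled errors.

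Section 2 collects known facts. Section 3 discusses the range of $\lambda$ and puts the two schemes in a common form. Convergence is proved in section 4, and the rates in section 5. Section 6 concludes.

## 2. Preliminaries

For a proper lower semicontinuous convex function $h$, we write $h^*$ for its conjugate and $\partial h$ for its subdifferential. Recall that $u\in\partial h(x)$ if and only if $x\in\partial h^*(u)$. The indicator function of a set $X$ is $\iota_X$.

**Lemma 2.1** (see [2, Chapters 16 and 18]). *Let $h$ be proper, lower semicontinuous, and $m$-strongly convex with $m>0$. Then $h^*$ is finite and has a $1/m$-Lipschitz gradient. For $u\in\partial h(x)$ and $u'\in\partial h(x')$,*
$$\frac m2\|x-x'\|^2\le h^*(u')-h^*(u)-\langle x,u'-u\rangle\le\frac1{2m}\|u-u'\|^2 .$$

The next lemma is Fenchel's duality theorem [15, Theorem 31.1], applied to two finite conjugates.

**Lemma 2.2.** *If $h_1,h_2$ are as in Lemma 2.1 and their domains meet, then*
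$$\inf_u\{h_1^*(u)+h_2^*(-u)\}=-\min(h_1+h_2).$$

**Definition 2.1.** A sequence $\{Z_i\}$ in a normed space is *self-contracted* if $\|Z_j-Z_l\|\le\|Z_i-Z_l\|$ whenever $i\le j\le l$.

**Lemma 2.3** (Stepanov and Teplitskaya [17, Theorem 3.1]). *A bounded self-contracted sequence in a finite-dimensional space with an arbitrary norm satisfies $\sum_i\|Z_{i+1}-Z_i\|<\infty$.*

## 3. Restriction on $\lambda$

We begin with the obstruction to large steps. It is a variant of the scalar examples in [13].

**Proposition 3.1.** *Let $\lambda\omega<1$. If $\tau<0$, there is an instance of (1.1) with $\operatorname{Fix}T\neq\emptyset$ for which $p_k$ and $s_k$ are unbounded. If $\tau=0$, there is an instance with $T=-I$.*

*Proof.* Take $n=1$, $g(x)=-\frac\omega2x^2$, and $f(x)=\frac L2x^2$ with $L\ge\beta$. Then $T$ is multiplication by
$$1-\alpha+\alpha\,\frac{1-\lambda L}{1+\lambda L}\cdot\frac{1+\lambda\omega}{1-\lambda\omega}.$$
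This number tends to $1-2\alpha/(1-\lambda\omega)$ as $L\to\infty$. If $\tau<0$, it is below $-1$ for large $L$, and $p_k,s_k$ are fixed nonzero multiples of $z_k$. If $\tau=0$, take $f=\iota_{\{0\}}$ instead. ∎

From now on $\tau\ge0$. Fix a number $c$ with $\lambda\omega\le c\le\min\{\lambda\beta,1-\alpha\}$, and define the convex functions
$$\tilde f:=\lambda f-\tfrac c2\|\cdot\|^2,\qquad \tilde g:=\lambda g+\tfrac c2\|\cdot\|^2 .$$
The choice of $c$ affects only the analysis. Put
$$(h_1,h_2,a,b):=\begin{cases}(\tilde g,\tilde f,1-c,1+c)&\text{for (1.2)},\\ (\tilde f,\tilde g,1+c,1-c)&\text{for (1.3)}.\end{cases}$$
Thus $a+b=2$ and $\min\{a,b\}\ge\alpha$.

Given $z\in\mathbb R^n$, let $x$ and $y$ be the first and second proximal points computed in evaluating $T(z)$. Define
$$r:=x-y,\qquad u:=z-ax,\qquad w:=u-br,\qquad \zeta:=u+bx.$$
These are Lipschitz functions of $z$. They inherit any subscript, prime, bar, or star attached to $z$. The optimality conditions of the two proximal steps give
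$$u\in\partial h_1(x),\qquad -w\in\partial h_2(y),\qquad T(z)=z-2\alpha r. \tag{3.1}$$
Consequently, the fixed points are exactly the points $z^*=u^*+ax^*$ with $u^*\in\partial h_1(x^*)$ and $-u^*\in\partial h_2(x^*)$. They exist under the constraint qualification of [9], by [15, Theorem 23.8].

*Remark 3.1.* In the variable $z/a$, (3.1) is the extended Douglas–Rachford method for $h_1+h_2$, with step sizes $1/a$ and $1/b$ and relaxation $2\alpha/a$. The convergence condition of [13, Theorem 3.3] becomes $\alpha<1-c$. For $c=\lambda\omega$, this is $\tau>0$.

## 4. Convergence analysis

### 4.1. Some preparations

Let
$$M:=\max\{1,b/a\},\qquad M_0:=\min\{1,b/a\},\qquad \kappa:=2\alpha b-2\alpha^2M.$$
Then $\alpha/2\le M_0\le M\le2/\alpha$, and
$$\kappa=2\alpha b\Big(1-\frac{\alpha}{1-c}\Big)\ge2\alpha(1-\alpha-c)\ge0. \tag{4.1}$$
Consider the quadratic form
$$Q(\xi,\upsilon):=\tfrac12\|\upsilon\|^2+\tfrac{ab}2\|\xi\|^2+\max\{a,b\}\langle\xi,\upsilon\rangle.$$
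Comparing coefficients shows that $Q(\xi,\upsilon)\le\frac M2\|\upsilon+a\xi\|^2$ for all $\xi,\upsilon$.

For two points $z,z'$, define
$$A:=\langle x-x',u-u'\rangle,\qquad \Gamma:=A-\langle y-y',w-w'\rangle,\qquad \Theta:=Q(x-x',u-u'),$$
$$U:=\begin{cases}(b-a)\big[h_1(x)-h_1(x')-\langle u',x-x'\rangle\big],&b\ge a,\\ (a-b)\big[h_1^*(u)-h_1^*(u')-\langle x',u-u'\rangle\big],&b<a,\end{cases}\qquad V:=\Theta-U.$$
We write $\Gamma_{k,j}$ for $\Gamma(z_k,z_j)$, and similarly for the other quantities. The functions $A$, $\Gamma$, and $\Theta$ are symmetric. Lyapunov functions that combine a quadratic and a Bregman term, as $V$ does, are used in [13, 16].

**Lemma 4.1.** *For all $z,z'$,*
$$0\le A\le\Gamma,\qquad 0\le U\le|a-b|A, \tag{4.2}$$
$$\tfrac{M_0}2\|z-z'\|^2\le\Theta-|a-b|A\le V\le\Theta\le\tfrac M2\|z-z'\|^2, \tag{4.3}$$
$$\langle r-r',\zeta-\zeta'\rangle=\Gamma+b\|r-r'\|^2. \tag{4.4}$$
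*Moreover, $\|u-u'\|\le\|z-z'\|$ and $\|\zeta-\zeta'\|\le M\|z-z'\|$.*

*Proof.* The first part of (4.2) is the monotonicity of $\partial h_1$ and $\partial h_2$. The second holds because $U\geq0$ and $U(z,z')+U(z',z)=|a-b|A$. For (4.3) and the last two bounds, compare coefficients with
$$\|z-z'\|^2=\|u-u'\|^2+a^2\|x-x'\|^2+2aA.$$
For (4.4), substitute $y=x-r$ and $w=u-br$ in the definition of $\Gamma$. ∎

**Lemma 4.2.** *For every $\bar z\in\mathbb R^n$ and all $k,j\ge0$,*
$$V(z_{k+1},\bar z)\le V(z_k,\bar z)-2\alpha\langle r_k,\zeta_k-\bar\zeta\rangle+2\alpha^2M\|r_k\|^2, \tag{4.5}$$
$$\Theta_{k+1,j+1}-\Theta_{k,j}+2\alpha\Gamma_{k,j}\le(U_{k+1,j}-U_{k,j})+(U_{j+1,k}-U_{j,k}). \tag{4.6}$$

*Proof.* Write $\Delta x_k=x_{k+1}-x_k$, and similarly for the other sequences. Expanding $Q$ and using its upper bound gives, for any $\xi,\upsilon,e,e'$,
$$\begin{aligned}Q(\xi+e,\upsilon+e')-Q(\xi,\upsilon)\le{}&\langle e'+ae,\upsilon+b\xi\rangle+\tfrac M2\|e'+ae\|^2\\&+(b-a)_+\langle e,\upsilon\rangle+(a-b)_+\langle e',\xi\rangle .\end{aligned} \tag{4.7}$$
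The subgradient inequality for $h_1$ at $x_k$, or for $h_1^*$ at $u_k$, gives
$$(b-a)_+\langle\Delta x_k,u_k-\bar u\rangle+(a-b)_+\langle\Delta u_k,x_k-\bar x\rangle\le U(z_{k+1},\bar z)-U(z_k,\bar z). \tag{4.8}$$
Also, $\Delta u_k+a\Delta x_k=-2\alpha r_k$.

To obtain (4.5), apply (4.7) with $(\xi,\upsilon)=(x_k-\bar x,u_k-\bar u)$ and $(e,e')=(\Delta x_k,\Delta u_k)$, and then use (4.8).

To obtain (4.6), take $(\xi,\upsilon)=(x_k-x_j,u_k-u_j)$ and $(e,e')=(\Delta x_k-\Delta x_j,\Delta u_k-\Delta u_j)$. By (4.4), the first two terms on the right of (4.7) sum to $-2\alpha\Gamma_{k,j}-\kappa\|r_k-r_j\|^2$. Bound the remaining terms by (4.8), once for the pair $(z_k,z_j)$ and once for $(z_j,z_k)$. ∎

For $z^*\in\operatorname{Fix}T$, (4.4) and (4.5) yield
$$V(z_{k+1},z^*)\le V(z_k,z^*)-2\alpha\Gamma(z_k,z^*)-\kappa\|r_k\|^2. \tag{4.9}$$

### 4.2. Convergence when $\alpha+\lambda\omega<1$

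In this subsection we take
$$m:=\tfrac12\min\{\delta,\tau\},\qquad c:=\lambda\omega+m.$$
Both $h_1$ and $h_2$ are then $m$-strongly convex. Hence
$$\Gamma\ge m\big(\|x-x'\|^2+\|y-y'\|^2\big). \tag{4.10}$$
We also have $\kappa\ge\alpha\tau$ and $\tau\mu/2\le m\le1/2$. The letter $C$ denotes positive constants that depend only on $\alpha$ and $\tau$ and may change from line to line.

**Theorem 4.1.** *Let $\tau>0$. For all $k\ge j\ge0$,*
$$\|r_k\|\le C\|r_j\|\qquad\text{and}\qquad\sum_{i=j}^\infty\Gamma_{i+1,i}\le C\|r_j\|^2. \tag{4.11}$$

The first inequality is due to Santamaria [16, Lemma 3], who found its best constant. The second is what allows us to exploit $\beta>\omega$. The following argument gives both.

*Proof.* By restarting the iteration, we may assume that $j=0$.

We first bound the growth of $V_k:=V(z_k,z_0)$. By (4.4) and (4.5),
$$V_{k+1}\le V_k-2\alpha\langle r_0,\zeta_k-\zeta_0\rangle-2\alpha b\|r_k-r_0\|^2+2\alpha^2M\|r_k\|^2.$$
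Since $\kappa\ge\alpha\tau$, the last two terms sum to at most $C\|r_0\|^2$. Lemma 4.1 gives $\|\zeta_k-\zeta_0\|\le C\sqrt{V_k}$. Hence $\sqrt{V_{k+1}}\le\sqrt{V_k}+C\|r_0\|$, and so
$$\|z_k-z_0\|\le Ck\|r_0\|. \tag{4.12}$$

Now let $\epsilon:=\alpha/4$, $q:=1/(1+\epsilon)$, and $\pi_{k,j}:=q^{|k-j|}$. Multiply (4.6) by $\pi_{k,j}$ and sum over $0\le k,j<N$. The terms in $\Theta$ telescope along diagonals, and their sum is
$$2\sum_{j<N}\pi_{N,j}\Theta_{N,j}-2\sum_{j\le N}q^j\Theta_{j,0}.$$
By symmetry of the weights, the right-hand sides sum to $2\sum_{k,j<N}\pi_{k,j}(U_{k+1,j}-U_{k,j})$. Sum by parts in $k$, using $U\ge0$ and $\pi_{k-1,j}\le(1+\epsilon)\pi_{k,j}$. This bounds the last expression by
$$2(1+\epsilon)\sum_{j<N}\pi_{N,j}U_{N,j}+2\epsilon\sum_{k,j<N}\pi_{k,j}U_{k,j}.$$

Since $|a-b|\le2$, (4.2) gives $2\epsilon U\le\alpha A\le\alpha\Gamma$. Since $\Theta-|a-b|A\ge\alpha A$, (4.3) then gives
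$$\Theta-(1+\epsilon)U\ge\tfrac12(\Theta-|a-b|A)\ge\tfrac{M_0}4\|z-z'\|^2.$$
Combining these estimates with (4.12), we obtain
$$\frac{M_0}2\sum_{j<N}q^{N-j}\|z_N-z_j\|^2+\alpha\sum_{k,j<N}\pi_{k,j}\Gamma_{k,j}\le M\sum_{j\geq0}q^j\|z_j-z_0\|^2\le C\|r_0\|^2 .$$
The term $j=N-1$ of the first sum bounds $\|r_{N-1}\|$. The terms $k=j+1$ of the second sum give the other assertion as $N\to\infty$. ∎

Introduce the dual objective
$$\Psi(u):=h_1^*(u)+h_2^*(-u),\qquad \Psi_*:=\inf\Psi,$$
and the quantity
$$E_k:=h_1^*(u_k)+h_2^*(-w_k)-b\langle y_k,r_k\rangle.$$
The latter is a Lagrangian value, akin to the Douglas–Rachford envelope [14]. Since $y_k=\nabla h_2^*(-w_k)$ and $u_k-w_k=br_k$, Lemma 2.1 gives
$$0\le\Psi(u_k)-E_k\le\frac Cm\|r_k\|^2,\qquad \|\nabla\Psi(u_k)\|\le\frac Cm\|r_k\|. \tag{4.13}$$

**Lemma 4.3.** *Let $\tau>0$. For all $k\ge j\ge0$ and $\bar z\in\mathbb R^n$,*
$$\Psi(u_k)+\alpha\sum_{i=j}^{k-1}\|r_i\|^2\le\Psi(u_j)+\frac Cm\|r_j\|^2, \tag{4.14}$$
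$$V(z_{k+1},\bar z)\le V(z_k,\bar z)-2\alpha\big(\Psi(u_k)-\Psi(\bar u)\big)+\frac Cm\|r_k\|^2. \tag{4.15}$$

*Proof.* By convexity and $\Delta w_i=\Delta u_i-b\Delta r_i$,
$$\begin{aligned}E_{i+1}-E_i&\le\langle x_{i+1},\Delta u_i\rangle-\langle y_{i+1},\Delta w_i\rangle-b\langle y_{i+1},\Delta r_i\rangle-b\langle\Delta y_i,r_i\rangle\\&=\langle r_{i+1},\Delta u_i\rangle-b\langle\Delta y_i,r_i\rangle .\end{aligned}$$
Insert $r_{i+1}=r_i+\Delta x_i-\Delta y_i$ and $\Delta u_i=-2\alpha r_i-a\Delta x_i$. Young's inequality and (4.10) give
$$E_{i+1}-E_i\le-\alpha\|r_i\|^2+\frac Cm\Gamma_{i+1,i}.$$
Summing, and using (4.11) and (4.13), proves (4.14).

Next, Lemma 2.1 and the convexity of $h_2^*$ give
$$\begin{aligned}\langle r_k,u_k-\bar u\rangle&=\langle x_k,u_k-\bar u\rangle-\langle y_k,w_k-\bar u\rangle-b\langle y_k,r_k\rangle\\&\ge E_k-\Psi(\bar u)+\tfrac m2\|x_k-\bar x\|^2 .\end{aligned}$$
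Also, $b\langle r_k,x_k-\bar x\rangle\ge-\frac m2\|x_k-\bar x\|^2-\frac{b^2}{2m}\|r_k\|^2$. Adding these inequalities, and using (4.5) and (4.13), proves (4.15). ∎

We can now state the first convergence theorem.

**Theorem 4.2.** *Let $\alpha+\lambda\omega<1$, and let $\{z_k\}$ be generated by (1.2) or (1.3) from any $z_0$.*

(i) *Both $p_k$ and $s_k$ converge to $x^*$, whether or not $T$ has a fixed point.*

(ii) *If $\operatorname{Fix}T\ne\emptyset$, then $\sum_k\|z_{k+1}-z_k\|<\infty$, and $z_k$ converges to a fixed point.*

*Proof.* (i) By Lemma 2.2, $\Psi_*=-h_1(x^*)-h_2(x^*)$ is finite. Thus (4.14) shows that $\sum_k\|r_k\|^2<\infty$. It also shows that $\limsup_k\Psi(u_k)\le\liminf_j\Psi(u_j)$, so $\Psi(u_k)$ converges.

Sum (4.15) and use $V\ge0$. The limit is then at most $\Psi(\bar u)$ for every $\bar z$. Any $\bar u\in\mathbb R^n$ arises from $\bar z=\bar u+a\nabla h_1^*(\bar u)$, so $\Psi(u_k)\to\Psi_*$. Finally,
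$$\begin{aligned}\Psi(u_k)-\Psi_*={}&\big[h_1^*(u_k)+h_1(x^*)-\langle u_k,x^*\rangle\big]\\&+\big[h_2^*(-u_k)+h_2(x^*)+\langle u_k,x^*\rangle\big]\ge\tfrac m2\|x_k-x^*\|^2,\end{aligned}$$
by strong convexity for the first bracket and the Fenchel–Young inequality for the second. Hence $x_k\to x^*$ and $y_k=x_k-r_k\to x^*$.

(ii) By (4.3) and (4.9), $\{z_k\}$ is bounded. We may assume that no $r_k$ vanishes, since otherwise the sequence is eventually constant. In this proof, $K$ denotes constants that depend on $\alpha$, $\tau$, and $m$.

*Step 1: approximate self-contractedness.* Let $j\le k\le l$. For $j\le i<k$, (4.14) gives
$$\Psi(u_i)-\Psi(u_l)\ge\alpha\sum_{t=i}^{k-1}\|r_t\|^2-K\|r_i\|^2.$$
Summing (4.15) with $\bar z=z_l$ therefore yields
$$V_{k,l}-V_{j,l}\le\sum_{i=j}^{k-1}\big(K-2\alpha^2(i-j+1)\big)\|r_i\|^2\le K\|r_j\|^2.$$
The last step uses (4.11) and the fact that only boundedly many coefficients are positive.

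By Lemma 4.1 and (4.10),
$$\big|V(z,z')-\tfrac12\|z-z'\|^2\big|\le C(\|x-x'\|^2+A)\le K\Gamma\le K\|r-r'\|\,\|z-z'\| .$$
Write $P=\|z_k-z_l\|$, $P'=\|z_j-z_l\|$, and $\rho=\|r_j\|$. Using (4.11) again, we get
$$\tfrac12P^2-K\rho P\le\tfrac12P'^2+K\rho P'+K\rho^2.$$
Completing the squares gives a constant $K_0$ such that
$$\|z_k-z_l\|\le\|z_j-z_l\|+K_0\|r_j\|\qquad(j\le k\le l). \tag{4.16}$$

*Step 2: a self-contracted lift.* Set $k_0=0$, and let $k_{i+1}$ be the first index $k>k_i$ with $\|r_k\|\le\frac12\|r_{k_i}\|$. Put $\rho_i:=\|r_{k_i}\|$, so that $\sum_i\rho_i<\infty$. Give $\mathbb R^n\times\mathbb R$ the norm $\|(z,t)\|:=\|z\|+|t|$, and set $Z_i:=(z_{k_i},2K_0\rho_i)$.

For $i<j\le l$ we have $2\rho_j\le\rho_i$. Hence (4.16) gives
$$\|Z_j-Z_l\|\le\|z_{k_i}-z_{k_l}\|+K_0\rho_i+2K_0(\rho_j-\rho_l)\le\|Z_i-Z_l\|.$$
By Lemma 2.3, $\sum_i\|z_{k_{i+1}}-z_{k_i}\|<\infty$.

*Step 3: the intermediate iterates.* For $k_i\le k<k_{i+1}$ we have $\rho_i/2\le\|r_k\|\le C\rho_i$. By (4.14), the convexity of $\Psi$, and (4.13),
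$$\frac\alpha4(k_{i+1}-k_i)\rho_i^2\le\Psi(u_{k_i})-\Psi(u_{k_{i+1}})+K\rho_i^2\le K\rho_i\|z_{k_{i+1}}-z_{k_i}\|+K\rho_i^2 .$$
It follows that
$$\sum_{k_i\le k<k_{i+1}}\|r_k\|\le K\big(\|z_{k_{i+1}}-z_{k_i}\|+\rho_i\big).$$
The right-hand side is summable in $i$. Thus $\{z_k\}$ has finite length, and its limit is a fixed point because $T$ is continuous. ∎

### 4.3. Convergence when $\alpha+\lambda\omega=1$

At the critical value we must take $c=\lambda\omega$. Then $\kappa=0$, and the residual need not tend to zero (Proposition 3.1). Nevertheless, the asymptotic behavior can be described completely.

**Theorem 4.3.** *Let $\alpha+\lambda\omega=1$ and $\operatorname{Fix}T\ne\emptyset$, and let $\{z_k\}$ be generated by (1.2) or (1.3) from any $z_0$.*

(i) *We have $\sum_k\|p_k-x^*\|^2\le d^2/(2\alpha^2\delta)$. In particular, $p_k\to x^*$.*

(ii) *There are $\bar z\in\operatorname{Fix}T$ and $\xi\in\mathbb R^n$ such that*
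$$s_k=x^*+(-1)^k\xi+o(1),\qquad z_k=\bar z\pm(-1)^k\alpha\xi+o(1),$$
*with the sign $+$ for (1.2) and $-$ for (1.3).*

(iii) *If $\xi\ne0$, then $g+\frac\omega2\|\cdot\|^2$ is affine on $[x^*-\xi,x^*+\xi]$, and $\partial f(x^*)$ contains a nontrivial segment parallel to $\xi$. In particular, $z_k$ converges if $f$ is differentiable at $x^*$.*

*Proof.* After a translation, $x^*=0$. For a point $z$, put
$$(s,t,p,v):=\begin{cases}(x,u,y,-w)&\text{for (1.2)},\\(y,-w,x,u)&\text{for (1.3)}.\end{cases}$$
Thus $t\in\partial\tilde g(s)$ and $v\in\partial\tilde f(p)$. Direct substitution in (3.1) gives
$$v=-t+\varrho(s-p),\qquad t_{k+1}+\alpha s_{k+1}=t_k-\alpha s_k+e_k, \tag{4.17}$$
where

- for (1.2), $z=t+\alpha s$, $\varrho=2-\alpha$, and $e_k=2\alpha p_k$;
- for (1.3), $z=2p-t-\alpha s$, $\varrho=-\alpha$, and $e_k=2p_{k+1}-2(1-\alpha)p_k$.

Fixed points correspond to the vectors $t^*\in\partial\tilde g(0)$ with $-t^*\in\partial\tilde f(0)$. For each of them,
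$$\Gamma(z,z^*)=\langle s,t-t^*\rangle+\langle p,v+t^*\rangle .$$
The first term is nonnegative, and the second is at least $\delta\|p\|^2$. By (4.3) and (4.9), $\{z_k\}$ is bounded, $V(z_k,z^*)$ converges, and
$$\sum_k\Gamma(z_k,z^*)\le\frac{M}{4\alpha}\|z_0-z^*\|^2. \tag{4.18}$$
This proves (i).

*Step 1: a periodic cluster point.* Let $\mathcal L$ be the set of cluster points of $\{z_k\}$. It is nonempty and compact, and $T(\mathcal L)\subset\mathcal L$. By (4.18), every $z\in\mathcal L$ satisfies $p=0$ and $\langle s,t-t^*\rangle=0$. Therefore
$$\tilde g(s)-\tilde g(0)\le\langle t,s\rangle=\langle t^*,s\rangle\le\tilde g(s)-\tilde g(0).$$
Equality holds throughout, which implies $t\in\partial\tilde g(0)$. Consequently, $\langle t',s\rangle\le\langle t,s\rangle$ for all $z,z'\in\mathcal L$.

Apply this in both directions to $z\in\mathcal L$ and $z^+=T(z)$. Since $t^+-t=-\alpha(s+s^+)$ by (4.17), we find that $\langle s+s^+,s\rangle\ge0\ge\langle s+s^+,s^+\rangle$. Hence
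$$\|s+s^+\|^2\le\|s\|^2-\|s^+\|^2. \tag{4.19}$$
Choose $\hat z\in\mathcal L$ minimizing $\|s\|$, and call its components $s=\xi$ and $t=\bar t$. By (4.19), $T(\hat z)$ has $s=-\xi$ and $t=\bar t$. It is also a minimizer, so $T^2(\hat z)=\hat z$. Replacing $\hat z$ by $T(\hat z)$ if necessary, we may assume that $\hat z$ is a cluster point of $\{z_{2k}\}$.

We now know that
$$\bar t\in\partial\tilde g(0),\qquad\tilde g(\pm\xi)=\tilde g(0)\pm\langle\bar t,\xi\rangle,\qquad-\bar t\pm\varrho\xi\in\partial\tilde f(0). \tag{4.20}$$
By convexity, $-\bar t\in\partial\tilde f(0)$, so $\bar t$ corresponds to a fixed point $\bar z$. The relations (4.20) also give the two properties of $\xi$ stated in (iii).

*Step 2: the oscillation stabilizes.* The subgradient inequalities at $s_k$ and at $0$ give
$$\tilde g(\pm\xi)\ge\tilde g(0)+\langle\bar t,s_k\rangle+\langle t_k,\pm\xi-s_k\rangle.$$
With (4.20), this yields the first inequality below. The second follows from (4.20) and the monotonicity of $\partial\tilde f$:
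$$|\langle t_k-\bar t,\xi\rangle|\le\langle s_k,t_k-\bar t\rangle,\qquad|\varrho|\,|\langle p_k,\xi\rangle|\le\langle p_k,v_k+\bar t\rangle .$$
Both right-hand sides are summable, by (4.18) applied to $\bar z$. It follows from (4.17) that $\sum_k|\langle s_{k+1}+s_k,\xi\rangle|<\infty$. Thus $(-1)^k\langle s_k,\xi\rangle$ converges. By the choice of $\hat z$, its limit is $\|\xi\|^2$.

*Step 3: identification of the limit.* Both $A(z_k,\bar z)$ and $U(z_k,\bar z)$ tend to zero. Hence, along a subsequence converging to $z\in\mathcal L$,
$$V(z_k,\bar z)\to\tfrac12\|u-\bar u\|^2+\tfrac{ab}2\|x\|^2=\tfrac12\|t-\bar t\|^2+\gamma\|s\|^2.$$
Here $\gamma=ab/2$ for (1.2). For (1.3), $\gamma=\alpha^2/2$, because $x=0$ and $\langle s,t-\bar t\rangle=0$.

Since $V(z_k,\bar z)$ converges, this expression is constant on $\mathcal L$, and its value at $\hat z$ is $\gamma\|\xi\|^2$. As $\|s\|\ge\|\xi\|$ on $\mathcal L$, we conclude that $t_k\to\bar t$ and $\|s_k\|\to\|\xi\|$. Together with Step 2, this gives $(-1)^ks_k\to\xi$. The formulas for $z$ following (4.17) complete the proof. ∎

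Theorems 4.2 and 4.3 and Proposition 3.1 give the exact range in which the DRSM solves (1.1).

**Corollary 4.1.** *Fix $\alpha\in(0,1)$, $\beta>\omega>0$, and $0<\lambda<1/\omega$. Then $p_k\to x^*$ for every instance with $\operatorname{Fix}T\ne\emptyset$ and every starting point if and only if $\alpha+\lambda\omega\le1$.*

## 5. Rates of asymptotic regularity

### 5.1. Upper bounds

**Theorem 5.1.** *Let $\alpha+\lambda\omega<1$ and $\operatorname{Fix}T\ne\emptyset$. There is a constant $C$, depending only on $\alpha$ and $\tau$, such that for all $k\geq0$,*
$$\|z_{k+1}-z_k\|\le Cd\,\varepsilon_k,\qquad \|p_k-x^*\|^2+\|s_k-x^*\|^2\le\frac{Cd^2}\mu\,\varepsilon_k,$$
*where*
$$\varepsilon_k:=\frac1{k+1}+\frac{e^{-\mu k/C}}{\sqrt{k+1}}.$$
*Moreover, $\|z_{k+1}-z_k\|=o(1/k)$ and $\|p_k-x^*\|+\|s_k-x^*\|=o(1/\sqrt k)$.*

*Proof.* We use the notation of subsection 4.2. Let $z^*$ be a fixed point nearest to $z_0$, and set
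$$\Gamma_j:=\Gamma(z_j,z^*),\qquad S_j:=\sum_{i\ge j}\|r_i\|^2.$$
By (4.3) and (4.9),
$$\|z_k-z^*\|\le Cd,\qquad S_0+\sum_j\Gamma_j\le Cd^2. \tag{5.1}$$
Since $\nabla\Psi(u^*)=0$, we have $\Psi(u^*)=\Psi_*$. Convexity and (4.10) give
$$\begin{aligned}E_j-\Psi_*&\le\langle x_j,u_j-u^*\rangle-\langle y_j,w_j-u^*\rangle-b\langle y_j,r_j\rangle\\&=\Gamma_j-b\langle y_j-x^*,r_j\rangle\le2\Gamma_j+\frac Cm\|r_j\|^2 .\end{aligned}$$
Combine this with (4.13), and with (4.14) as $k\to\infty$. We obtain $C_1\ge1$, depending only on $\alpha$ and $\tau$, such that
$$S_j\le C_1\Gamma_j+\frac{C_1}m\|r_j\|^2 .$$
Put $\eta:=m/C_1$. Since $\|r_j\|^2=S_j-S_{j+1}$, the last inequality reads
$$S_{j+1}\le(1-\eta)S_j+m\Gamma_j.$$
Therefore $S_j\le(1-\eta)^jS_0+G_j$, where
$$G_j:=m\sum_{i<j}(1-\eta)^{j-1-i}\Gamma_i,\qquad\sum_jG_j\le C_1\sum_i\Gamma_i\le Cd^2.$$
The sequence $S_j$ is nonincreasing. Averaging over $\lfloor k/2\rfloor\le j\le k$ thus gives
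$$S_k\le Cd^2\Big(e^{-\mu k/C}+\frac1{k+1}\Big).$$
By (4.11), $(k+1)\|r_k\|^2\le CS_{\lfloor k/2\rfloor}$. This proves the first bound.

Next, (4.10), (4.4), and (5.1) give
$$m\big(\|x_k-x^*\|^2+\|y_k-x^*\|^2\big)\le\Gamma_k\le M\|r_k\|\,\|z_k-z^*\|\le Cd\|r_k\|, \tag{5.2}$$
which proves the second bound. Finally, (4.11) and Theorem 4.2(ii) yield
$$k\|r_k\|\le C\sum_{j\ge\lfloor k/2\rfloor}\|r_j\|\to0.$$
The remaining assertion follows from (5.2). ∎

In particular, after $O(\mu^{-1}\log(2/\mu))$ iterations the residual is at most $Cd/k$, with $C$ independent of $\beta$ and $n$.

### 5.2. Lower bounds

**Theorem 5.2.** *Fix $\alpha,\lambda,\beta,\omega$ with $\beta>\omega>0$ and $\alpha+\lambda\omega<1$. For either scheme, the following statements hold with instances that have $n\le2$, $d>0$, and $\operatorname{ri}\operatorname{dom}f\cap\operatorname{ri}\operatorname{dom}g\neq\emptyset$.*

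(i) *Let $\{\rho_k\}$ be positive and summable, with $(1-\alpha)\rho_k\le\rho_{k+1}\le\rho_k$. Then some instance has $\|z_{k+1}-z_k\|=\rho_k$ for all $k$.*

(ii) *For each $k$, some instance has*
$$\|z_{k+1}-z_k\|\ge\frac{\alpha d}{10}\left(\frac1{k+1}+\frac{e^{-2\mu k}}{\sqrt{k+1}}\right).$$

(iii) *If $\delta\le1$, then for each $k$ some instance has*
$$\|p_k-x^*\|^2\ge\frac{\alpha^2d^2}{54}\min\Big\{1,\frac1{\mu(k+1)}\Big\}.$$

*Proof.* (i) Set $z_k:=\sum_{i\ge k}\rho_i$. Let $P:\mathbb R\to\mathbb R$ be the odd function that interpolates the values $P(z_k)=\rho_k/(2\alpha)$ linearly and has slope $1$ on $[z_0,\infty)$. It is nondecreasing, nonexpansive, and onto. Hence $P=\operatorname{prox}_{\lambda g}$ for a finite convex function $g$ [2, Chapter 24]. With $f=\iota_{\{0\}}$, both schemes give $T=I-2\alpha P$ and $\operatorname{Fix}T=\{0\}$. Thus $T(z_k)=z_{k+1}$.

(ii) Apply (i) with $\rho_i=(1-\frac\alpha{k+1})^i$. This gives
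$$\|z_{k+1}-z_k\|\ge\frac{\alpha d}{e(k+1)}.$$
If $\delta>1/8$, this suffices, since $\sqrt{k+1}\,e^{-k/4}\le1.11$.

For smaller $\delta$, and for (iii), we use a planar example with $\delta\le1$. Let $X,Y$ be lines through the origin at angle $\varphi$, with $\sigma:=\sin^2\varphi>0$, and let
$$f=\tfrac\beta2\|\cdot\|^2+\iota_X,\qquad g=-\tfrac\omega2\|\cdot\|^2+\iota_Y. \tag{5.3}$$
In terms of the orthogonal projections $P_X$ and $P_Y$,
$$R_{\lambda f}=\frac{2P_X}{1+\lambda\beta}-I,\qquad R_{\lambda g}=\frac{2P_Y}{1-\lambda\omega}-I.$$
Put $\Lambda:=(1+\lambda\beta)(1-\lambda\omega)\in[\alpha,3]$. In either order, the linear map $z\mapsto r$ has
$$\text{trace}=\frac{\delta+2\sigma}\Lambda,\qquad\text{determinant}=\frac\sigma\Lambda. \tag{5.4}$$
In particular, $\operatorname{Fix}T=\{0\}$.

Suppose that $\delta\le1/8$, and take $\sigma=1/(16(k+1))$. By (5.4),
$$\det T\ge1-2(\delta+2\sigma)\ge e^{-4(\delta+2\sigma)}.$$
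The squared norm of a $2\times2$ matrix is at least the modulus of its determinant. Hence
$$\|T^k(I-T)\|^2\ge\frac{4\alpha^2\sigma}\Lambda(\det T)^k\ge\frac{\alpha^2e^{-4\delta k}}{25(k+1)}.$$
Choose $z_0$ attaining this operator norm. The worse of the two examples satisfies (ii).

(iii) In (5.3), take
$$\nu:=\frac\alpha{12}\min\Big\{\delta,\frac1{k+1}\Big\},\qquad\sigma:=\frac{\nu(\delta-\Lambda\nu)}{1-2\nu}\in(0,1).$$
By (5.4), $\nu$ is an eigenvalue of $z\mapsto r$. Start from a corresponding eigenvector. Then
$$\|z_k\|^2=(1-2\alpha\nu)^{2k}d^2\ge\tfrac23d^2.$$
With $c=\lambda\omega$, we have $\Gamma(z_k,0)=\delta\|p_k\|^2$. Comparing coefficients as in Lemma 4.1 gives $\langle z_k,\zeta_k\rangle\ge M_0\|z_k\|^2$. Thus (4.4) yields
$$\delta\|p_k\|^2\ge\nu(M_0-2\nu)\|z_k\|^2\ge\frac{\alpha\nu}3\|z_k\|^2,$$
which proves (iii). ∎

Part (i) shows that the exponent $1$ in the residual rate cannot be increased, even for a single instance. Part (ii) matches Theorem 5.1 at every $k$, up to the constants, including the one in the exponential. For $\delta\le1$, part (iii) matches it after the initial $O(\mu^{-1}\log(2/\mu))$ iterations.

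*Remark 5.1.* In (5.3), every pair $(p,s)\in X\times Y$ arises from some $z$, because $X^\perp+Y^\perp=\mathbb R^2$. A direct computation gives
$$\|z\|^2-\|T(z)\|^2=4\alpha\big((1-\alpha)\|p-s\|^2+\lambda\beta\|p\|^2-\lambda\omega\|s\|^2\big).$$
Take $\|p\|=\omega$ and $\|s\|=\beta$, and let the angle between $p$ and $s$ tend to zero. The right-hand side becomes negative whenever $\lambda$ exceeds the upper bound in (1.4). Thus Euclidean Fejér monotonicity can fail for every such $\lambda$.

### 5.3. Relation to earlier work

The residual estimates in [6, 9] and the estimate obtained from [16] are $o(1/\sqrt k)$. Theorem 5.1 doubles the exponent under the hypotheses of [9], and it does so on the larger range $\alpha+\lambda\omega<1$. Theorem 5.2(ii) shows that $1/\sqrt k$ remains the correct worst-case order for $k$ up to about $1/\mu$.

Faster rates are known for two convex functions when one has an $L$-Lipschitz gradient, a setting dual to $\omega=0$. For $\alpha=1/2$, Davis and Yin [7] obtained an $o(1/k)$ residual when $\lambda L$ is below an absolute constant. Liu and Hu [11] obtained sharp objective bounds for $\lambda L\le15/7$. Matsushita [12] proved an $O(1/k)$ bound on the distance to the solution of (1.1), but for a different algorithm.

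Böhm and Daniilidis [4] used self-contractedness to prove finite length for proximal gradient sequences. Here the property is established only in the approximate form (4.16), which is why we lift to a non-Euclidean norm. For convex problems with uniform convexity and no minimizer, convergence of the proximal points is studied in [5].

Theorem 4.3(i) is analogous to the classical behavior of the Peaceman–Rachford method under strong convexity [2, Chapter 26]. The variable relaxations in [16] may take the critical value, but they must satisfy a divergence condition that excludes keeping it constant.

## 6. Conclusions

For instances of (1.1) whose Douglas–Rachford operator has a fixed point, the condition $\alpha+\lambda\omega\le1$ is exactly what guarantees that the proximal points of $f$ converge to the solution. Under strict inequality, the iterates have finite length and the residual is $o(1/k)$. The gap $\beta-\omega$ determines how long the slower $1/\sqrt k$ regime can last. Under equality, the only possible failure of convergence of the iterates is an oscillation of period two.

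Our constants are not optimized, and they deteriorate as $\alpha+\lambda\omega\uparrow1$. At the critical value we have proved square summability of $\|p_k-x^*\|$, but no last-iterate rate. Finding that rate remains open.
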